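# Estimating a Lévy Density under Stochastic Drift and Volatility: Minimax Rates and the Critical Mesh

Claude

*Autonomous unpublished manuscript*

**Abstract.** Figueroa-López showed that an $\alpha$-smooth Lévy density can be estimated on a window off the origin at the continuous-time rate $T^{-2\alpha/(2\alpha+1)}$, provided the Lévy process is sampled finely enough. We determine how fine the sampling must be when the drift and the volatility are bounded adapted processes that may react to the jumps, with Hölder exponents $G\ge0$ and $H\ge0$ in time. The jumps form a Lévy process whose density is bounded and Besov-smooth on a neighborhood of the window. For equally spaced observations with step $\Delta$, the continuous-time rate is attainable if and only if
$$\Delta=O\big(T^{-1/(\gamma(2\alpha+1))}\big),\qquad \gamma=\min\Big\{\frac12,\ \frac{1+G}{\alpha+1},\ \frac{1+H}{\alpha+2}\Big\}.$$
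If $G\le(\alpha-1)/2$ or $H\le\alpha/2$, the minimax integrated squared risk has exact order $T^{-2\alpha/(2\alpha+1)}+\Delta^{2\alpha\gamma}$ for $\Delta\le1\le T$. In the remaining case our bounds differ by a factor $\log^\alpha(e+T)$. We prove both results in a form valid for arbitrary deterministic sampling times. The estimator is a sieve estimator built on an exponential estimating equation, and its tuning uses the parameters of the class.

*AMS subject classifications:* 62G05, 62G20, 60G51.

*Keywords and phrases:* Lévy density, stochastic volatility, irregular sampling, minimax risk.

**Contents.** 1. Introduction. 2. Basic Properties of the Estimators. 3. Control of the Risk. 4. The Minimax Risk and the Critical Mesh. 5. Examples. Appendix A: Technical Proofs.

## 1. Introduction

### 1.1. Motivation and Earlier Work

Many models of asset prices add a pure-jump Lévy process to a Brownian motion with drift. The Lévy density $s$ gives the intensity of the jumps of each size. If the process is recorded at finitely many times in $[0,T]$, no jump is seen directly. One then asks how often it must be recorded for this to cost nothing in the rate of estimation.

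Figueroa-López [8] considered densities of Besov smoothness $\alpha$ on a window $D$ off the origin. His Proposition 3.5 shows that projection estimators have risk $O(T^{-2\alpha/(2\alpha+1)})$ when the mesh is below a critical value $\delta_T$. His Corollary 4.2 shows that continuous observation can do no better. The explicit value of $\delta_T$ in [8] has the form $T^{-T/\rho}$. It was raised to order $1/T$ in [9], for densities that are Lipschitz near $D$ and bounded off the origin. Related estimators are studied in [6] and [20].

Another line of work inverts the empirical characteristic function; see [4], [14], [15], [16], and [13] for irregular sampling. In particular, Kato and Kurisu [15] allow bandwidths $h\gtrsim\Delta^{1/2}$, under a fourth moment and global smoothness. At the optimal bandwidth this restriction reads $\Delta\lesssim T^{-2/(2\alpha+1)}$.

All these papers take the drift and the volatility to be constant. Estimators of the jump measure for random coefficients appear in [11], [17] and [19], under sufficient conditions on the mesh. They do not describe how the weakest possible condition depends on the regularity of the coefficients. That dependence is the subject of this paper.

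### 1.2. The Statistical Problem

On a filtered space satisfying the usual conditions, let
$$X_t=\int_0^t\beta_v\,dv+\int_0^t\sigma_v\,dW_v+J_t. \tag{1.1}$$
Here $\beta$ and $\sigma$ are predictable, and $(W,J)$ is a Lévy process relative to the filtration $(\mathcal F_t)$. The process $W$ is a standard Brownian motion, and $J$ is independent of $W$ with exponent
$$\psi(u)=\int\big(e^{iux}-1-iux\mathbf 1_{\{|x|\le1\}}\big)\nu(dx).$$

Fix $D=[a,b]$ and $D'=[a',b']$ with $0<a'<a<b<b'<\infty$. Fix also $\alpha,K,L,R>0$, $p\in[2,\infty]$ and $G,H\ge0$.

Let $\mathcal C^0$ be the set of measurable functions on $[0,\infty)$ bounded by $K$. For $H>0$, let $j$ be the largest integer strictly below $H$. Then $\mathcal C^H$ consists of the functions whose derivatives of orders $0,\dots,j$ are bounded by $K$, the last being $(H-j)$-Hölder with constant $K$. The class $\mathcal X(G,H)$ consists of the models (1.1) that satisfy:

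- **(C1)** The paths of $\beta$ lie in $\mathcal C^G$ and those of $\sigma$ lie in $\mathcal C^H$.
- **(C2)** $\int(1\wedge x^2)\,\nu(dx)\le K$, and on $D'$ the measure $\nu$ has a density $s\le R$.
- **(C3)** $|s|_{\mathcal B^\alpha_\infty(L^p(D'))}\le L$. That is, the differences of $s$ of order $\lfloor\alpha\rfloor+1$ and step $y$, taken within $D'$, have $L^p$ norm at most $Ly^\alpha$.

We write **(C3′)** for the weaker condition with $D$ in place of $D'$, which is the smoothness assumption of [8]. The coefficients need not be stationary or Markovian, and they may depend on past jumps. The jumps may have infinite variation and need no moments.

We observe $X$ on a deterministic partition $\pi:0=t_0<\dots<t_n=T$. Put
$$\Delta_k=t_k-t_{k-1},\qquad Y_k=X_{t_k}-X_{t_{k-1}},\qquad T_\pi(\delta)=\sum_{k:\,\Delta_k\le\delta}\Delta_k .$$
With $\|\cdot\|$ the norm of $L^2(D)$, the minimax risk is
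$$\mathcal R_\pi=\inf_{\hat s}\ \sup_{\mathcal X(G,H)}\mathbb E\|\hat s-s\|^2 .$$
Jacod and Reiß [12] use a supremum over semimartingales in a similar way for the integrated volatility. Constants $c,C>0$ may depend on the fixed parameters above, but never on $\pi$ or on the model.

### 1.3. The Estimators and a Summary of the Results

Choose $\delta\in(0,1]$, and put $I=\{k:\Delta_k\le\delta\}$ and $S=T_\pi(\delta)$. For each frequency $u$ we solve $M(u,z)=0$ for $z$, where
$$M(u,z)=\frac1S\sum_{k\in I}\big(e^{iuY_k-\Delta_kz}-1\big). \tag{1.2}$$
For a Lévy process, (1.2) has mean zero when $z$ is the characteristic exponent at $u$. For equal spacings, the root is the usual spectral estimator of that exponent. We invert a finite difference of the root and map the result onto a sieve of piecewise polynomials.

The coefficients are never estimated. The part of them that can be predicted at the start of a sampling interval perturbs the inverse Fourier transform essentially only near the origin. What matters on $D$ is their reaction to a jump within the same sampling interval. At resolution $h$, this creates a bias of order at most
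$$\varrho(h)=\delta^{1+G}h^{-1}+\delta^{1+H}h^{-2}. \tag{1.3}$$

Define
$$\gamma_0=\min\Big\{\frac{1+G}{\alpha+1},\frac{1+H}{\alpha+2}\Big\},\qquad \gamma=\gamma_0\wedge\frac12,$$
$$r_\pi=1\wedge\inf_{0<\delta\le1}\Big\{T_\pi(\delta)^{-2\alpha/(2\alpha+1)}+\delta^{2\alpha\gamma}\Big\},$$
where a negative power of zero is $+\infty$. Our main result, Theorem 4.1, states that for every partition,
$$c\,r_\pi\le\mathcal R_\pi\le C\,r_\pi\qquad\text{if }\gamma_0\le\tfrac12 .$$
If $\gamma_0<1/2$, this also holds under (C3′). If $\gamma_0>1/2$, the upper bound is unchanged and our lower bound is smaller by a factor $\log^\alpha(e+T)$.

There is no logarithmic gap in the critical mesh. Under (C1)–(C3), for all $G$ and $H$, it is
$$\delta_T^*=T^{-1/(\gamma(2\alpha+1))}. \tag{1.4}$$
The continuous-time rate is attainable exactly when intervals of length $O(\delta_T^*)$ cover a positive fraction of $[0,T]$ (Corollary 4.2).

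The value $\gamma=1/2$ for constant coefficients is what the spectral literature leads one to expect. The contribution here is the whole scale in $(G,H)$, with a necessary and sufficient condition at each point. For instance, the mesh $T^{-2/(2\alpha+1)}$ remains sufficient if and only if $H\ge\alpha/2$ and $G\ge(\alpha-1)/2$.

Several ingredients have precedents. Weighted convolution algebras were used for decompounding by Buchmann and Grübel [3]. High-frequency perturbations damped by Gaussian noise are standard in lower bounds [1], [7]. Mimicking theorems [2], [10] show that different characteristics can produce the same marginal laws. We need a result of that kind with smooth coefficient paths, and obtain it from a coin-tossing construction (Lemma 4.4).

### 1.4. Outline

Section 2 defines the estimator, and Section 3 bounds its risk. Section 4 proves the lower bounds and identifies the critical mesh. Section 5 treats several familiar classes of models. Two technical proofs are in the Appendix.

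## 2. Basic Properties of the Estimators

Write $\mathsf Fm(u)=\int e^{iux}m(dx)$, and let $\mathbb E_{k-1}$ be conditional expectation given $\mathcal F_{t_{k-1}}$. Put $\xi_k=J_{t_k}-J_{t_{k-1}}$ and $\mathcal G_k=\mathcal F_{t_{k-1}}\vee\sigma(\xi_k)$. Condition (C1) enters the upper bound only through the following lemma.

**Lemma 2.1.** *If $\Delta_k\le1$, then $Y_k=\xi_k+Z_k+V_k$, where $Z_k$ and $\xi_k$ are conditionally independent given $\mathcal F_{t_{k-1}}$. Moreover, for every $l\ge2$,*
$$|\mathbb E[Z_k|\mathcal G_k]|\le C\Delta_k,\qquad \mathbb E\big[|Z_k|^l+|V_k|^l\,\big|\,\mathcal G_k\big]\le C_l\Delta_k^{l/2}, \tag{2.1}$$
$$|\mathbb E[V_k|\mathcal G_k]|\le C\Delta_k^{1+G},\qquad \mathbb E[V_k^2|\mathcal G_k]^{1/2}\le C\big(\Delta_k^{1+G}+\Delta_k^{1/2+H}\big). \tag{2.2}$$

*Proof.* Let $\beta^\circ$ and $\sigma^\circ$ be the Taylor polynomials of $\beta$ and $\sigma$ at $t_{k-1}$, of the degrees that appear in the definition of the Hölder classes. For exponent $0$, take the zero polynomial. These polynomials are $\mathcal F_{t_{k-1}}$-measurable. On $[t_{k-1},t_k]$ they are bounded by $C$, and
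$$|\beta-\beta^\circ|\le K\Delta_k^G,\qquad |\sigma-\sigma^\circ|\le K\Delta_k^H.$$
Set $Z_k=\int\beta^\circ dt+\int\sigma^\circ dW$, integrated over this interval, and $V_k=Y_k-\xi_k-Z_k$. Then $Z_k$ is a function of the past and of the increments of $W$, which gives the conditional independence.

For $t\in[t_{k-1},t_k]$ we have $\mathcal F_t\vee\sigma(\xi_k)=\mathcal F_t\vee\sigma(J_{t_k}-J_t)$. The increments of $W$ after $t$ are independent of this $\sigma$-field. Hence $W$ remains a Brownian motion in the enlarged filtration, and the stochastic integrals of our bounded integrands are unchanged. They therefore have mean zero given $\mathcal G_k$. The conditional Itô isometry and Burkholder–Davis–Gundy inequality give (2.1) and (2.2). □

Put $\vartheta=1/b'$, $\nabla f(u)=f(u+\vartheta)-f(u)$ and $e_\vartheta(x)=e^{i\vartheta x}-1$. Then $\nabla\mathsf Fm=\mathsf F(e_\vartheta m)$, and $|e_\vartheta|\ge c$ on $D$. Let $\phi_k(u)=\mathbb E_{k-1}e^{iuY_k}$.

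**Lemma 2.2.** *If $\Delta_k\le1$, then*
$$|\phi_k(u)-1|+\mathbb E_{k-1}|e^{iuY_k}-1|^2\le C\Delta_k(1+u^2),\qquad |\nabla\phi_k(u)|\le C\Delta_k(1+|u|).$$

*Proof.* We have
$$\phi_k(u)-1=\big(e^{\Delta_k\psi(u)}-1\big)+\mathbb E_{k-1}\big[e^{iu\xi_k}(e^{iu(Z_k+V_k)}-1)\big].$$
The first term has modulus at most $\Delta_k|\psi(u)|\le2K\Delta_k(1+u^2)$. For the second, condition on $\mathcal G_k$, expand to second order and use Lemma 2.1. Next, $\mathbb E_{k-1}|e^{iuY_k}-1|^2=2\operatorname{Re}(1-\phi_k(u))$. Finally, apply the Cauchy–Schwarz inequality in
$$\nabla\phi_k(u)=\phi_k(\vartheta)-1+\mathbb E_{k-1}\big[(e^{iuY_k}-1)(e^{i\vartheta Y_k}-1)\big].\qquad\square$$

Let $h_0=\min\{1,b'/8,b-a\}$. Call $h\le h_0$ *admissible* if $\delta\le\varepsilon_0h^2$. Here $\varepsilon_0\in(0,1]$ is a constant, chosen small enough for (2.3) below and for the proof of Proposition 3.2.

Let $\mathbb B=\{z\in\mathbb C:|z|<1/(4\delta)\}$, and let $\bar M$ be (1.2) with $\phi_k(u)$ in place of $e^{iuY_k}$. Suppose that $h$ is admissible, $|u|\le1/h$ and $z\in\overline{\mathbb B}$. Lemma 2.2 gives
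$$
\begin{gathered}
|\bar M+z|\le Ch^{-2}+\delta|z|^2\le\frac1{8\delta},\\
|\partial_z\bar M+1|\le C\varepsilon_0+e^{1/4}-1\le\frac12,\qquad |\partial_z^2\bar M|\le2\delta .
\end{gathered}\tag{2.3}
$$
By Rouché's theorem, $\bar M(u,\cdot)$ has exactly one zero in $\mathbb B$. We denote this random zero by $\bar\psi(u)$. Also,
$$|z-z'|\le2|\bar M(u,z)-\bar M(u,z')|,\qquad z,z'\in\mathbb B. \tag{2.4}$$
Define $\hat\psi(u)$ to be the zero of $M(u,\cdot)$ in $\mathbb B$ if there is exactly one, counted with multiplicity, and $0$ otherwise.

We use the sieves of [8]. Divide $D$ into $m$ cells of admissible length $h=(b-a)/m$. Let $(\varphi_j)$ be the orthonormal Legendre basis of the piecewise polynomials of degree at most $\lfloor\alpha\rfloor$. Fix functions in $C_c^\infty(0,1)$ that are biorthogonal to the Legendre polynomials of these degrees. Rescaling them to the cells gives functions $\varphi_j^*$ with $\int\varphi_j^*\varphi_l=\mathbf 1_{\{j=l\}}$.

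The operator $Q_mg=\sum_j(\int g\varphi_j^*)\varphi_j$ fixes the sieve and is bounded on $L^2(D)$, uniformly in $m$. Under (C3′), the distance from $s$ to the sieve is at most $Ch^\alpha$ [8, (3.7)]. Hence
$$\|Q_ms-s\|\le Ch^\alpha. \tag{2.5}$$

Fix a smooth even function $\chi:\mathbb R\to[0,1]$, equal to $1$ on $[-\frac14,\frac14]$ and to $0$ outside $[-\frac12,\frac12]$. Let $\kappa=\mathsf F^{-1}\chi$ and $\kappa_y=y^{-1}\kappa(\cdot/y)$. Let $\eta$ be the smallest admissible number among $h,h/2,h/4,\dots$. The estimator is
$$\hat s_{\delta,m}=\operatorname{Re}Q_m\tilde s,\qquad \tilde s=\frac{1}{e_\vartheta}\,\mathsf F^{-1}\big[\chi(\eta\,\cdot)\nabla\hat\psi\big]. \tag{2.6}$$

## 3. Control of the Risk

Write $\hat\psi=(\hat\psi-\bar\psi)+(\bar\psi-\psi)+\psi$, and correspondingly $\tilde s=\tilde s_1+\tilde s_2+\tilde s_3$. We bound the three terms by duality.

Let $\mathcal D_m$ be the set of functions $F=e_\vartheta^{-1}\sum_jc_j\varphi_j^*$ with $\sum_j|c_j|^2=1$. They are smooth and supported inside $D$. Since the cells do not overlap,
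$$\|Q_m(g/e_\vartheta)\|=\sup_{F\in\mathcal D_m}\Big|\int Fg\Big|,\qquad \|F^{(l)}\|\le C_lh^{-l}\quad(F\in\mathcal D_m,\ l\ge0). \tag{3.1}$$

### 3.1. The Stochastic Term

**Proposition 3.1.** *If $S\ge1$, $h$ is any admissible number and $|u|\le1/(2h)$, then*
$$\mathbb E|\nabla(\hat\psi-\bar\psi)(u)|^2\le C/S.$$

*Proof.* Put $N=M-\bar M$. Then
$$N(u,z)=\sum_{j\ge0}\frac{(-\delta z)^j}{j!}N_j(u),\qquad N_j(u)=\frac1S\sum_{k\in I}\Big(\frac{\Delta_k}{\delta}\Big)^j\big(e^{iuY_k}-\phi_k(u)\big).$$
With $N^*=\sum_j|N_j|/j!$, we have $|N|\le N^*$ and $|\partial_zN|\le\delta N^*$ on $\mathbb B$.

Each $N_j$ is a sum of martingale differences bounded by $2/S$. For $|u|\le1/h$, Lemma 2.2 and Rosenthal's martingale inequality give
$$\mathbb E|N_j|^2\le\frac C{Sh^2},\qquad \mathbb E|N_j|^4\le\frac C{S^2h^4},\qquad \mathbb E|\nabla N_j|^2\le\frac CS. \tag{3.2}$$
The last bound uses $|\nabla e^{iuY_k}|=|e^{i\vartheta Y_k}-1|$. By Minkowski's inequality, the first two bounds also hold for $N^*$.

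Let
$$\Gamma(u)=-\partial_z\bar M(u,\bar\psi(u))=\frac1S\sum_{k\in I}\Delta_k\phi_k(u)e^{-\Delta_k\bar\psi(u)},$$
so that $|\Gamma|\ge1/2$. We claim that for $|u|\le1/h$,
$$\Big|\hat\psi(u)-\bar\psi(u)-\frac{N(u,\bar\psi(u))}{\Gamma(u)}\Big|\le C\delta N^*(u)^2. \tag{3.3}$$
Suppose first that $\delta N^*\le1/16$. By (2.3) and Rouché's theorem, $M$ has exactly one zero in $\mathbb B$. By (2.4), $|\hat\psi-\bar\psi|\le2N^*$. Expanding $\bar M(u,\hat\psi)+N(u,\hat\psi)=0$ around $\bar\psi$ gives (3.3). If $\delta N^*>1/16$, the left side of (3.3) is at most $1/(2\delta)+2N^*\le C\delta N^{*2}$. This proves the claim.

Now let $|u|\le1/(2h)$, so that $|u+\vartheta|\le1/h$. By (2.4) and Lemma 2.2,
$$|\nabla\bar\psi(u)|\le2\big|\bar M(u+\vartheta,\bar\psi(u))-\bar M(u,\bar\psi(u))\big|\le C/h.$$
It follows that $|\nabla\Gamma(u)|\le C\delta/h$. Applying (3.3) at $u$ and at $u+\vartheta$ gives
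$$|\nabla(\hat\psi-\bar\psi)(u)|\le C\Big\{\sum_j\frac{|\nabla N_j(u)|}{j!}+\frac\delta hN^*(u)+\delta N^*(u)^2+\delta N^*(u+\vartheta)^2\Big\}.$$
The result follows from (3.2), because $\delta\le h^2$ and $S\ge1$. □

Apply the proposition with $\eta$ in place of $h$. By (3.1), $\int(1+h^2u^2)|\mathsf FF(u)|^2du\le C$ for $F\in\mathcal D_m$. Parseval's identity and the Cauchy–Schwarz inequality yield
$$\mathbb E\|Q_m\tilde s_1\|^2\le C\int_{|u|\le1/(2\eta)}\frac{\mathbb E|\nabla(\hat\psi-\bar\psi)(u)|^2}{1+h^2u^2}\,du\le\frac C{Sh}. \tag{3.4}$$

### 3.2. The Effect of the Drift and the Volatility

The function $\bar\psi-\psi$ can be as large as $u^2$. The next result shows that its effect on $D$ is nevertheless small. It is proved in the Appendix.

**Proposition 3.2.** *Let $\chi_1$ be a fixed smooth function supported in $[-\frac12,\frac12]$. For every admissible $h$, almost surely,*
$$\sup_{x\in D}\big|\mathsf F^{-1}[\chi_1(h\,\cdot)\nabla(\bar\psi-\psi)](x)\big|\le C\big(\varrho(h)+h^\alpha\big).$$

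To apply it, write $\eta=2^{-j_0}h$, and set $\eta_j=2^{-j}h$ and $\chi_1(u)=(\chi(u)-\chi(2u))/u^3$. Then
$$\chi(\eta u)=\chi(hu)+\sum_{j=1}^{j_0}(\eta_ju)^3\chi_1(\eta_ju).$$
Insert this into (3.1), and move each factor $u^3$ onto $F$ by three integrations by parts. We have $\|F'''\|_{L^1}\le Ch^{-3}$ and $\varrho(\eta_j)\le4^j\varrho(h)$. Therefore
$$\|Q_m\tilde s_2\|\le C\sum_{j=0}^{j_0}8^{-j}\big(\varrho(\eta_j)+\eta_j^\alpha\big)\le C\big(\varrho(h)+h^\alpha\big). \tag{3.5}$$

### 3.3. The Approximation Error

**Lemma 3.3.** *Under (C2) and (C3), $\|Q_m\tilde s_3-s\|\le Ch^\alpha$. Under (C2) and (C3′), the bound is $Ch^\alpha+C_l(\delta/h^2)^{l/2}$ for every integer $l\ge1$.*

*Proof.* By Fubini's theorem,
$$e_\vartheta(x)\tilde s_3(x)=\int\big[\kappa_\eta(x-y)e_\vartheta(y)-i\vartheta y\mathbf 1_{\{|y|\le1\}}\kappa_\eta(x)\big]\nu(dy).$$
At a fixed distance from zero, $\kappa_\eta$ and $\kappa_\eta'$ are $O(\eta^\alpha)$. So for $x\in D$ and $y\notin D'$, the bracket is $O(\eta^\alpha(1\wedge y^2))$; for small $y$ this uses Taylor's formula. For $y\in D'$, the second term of the bracket is $O(\eta^\alpha)$. Thus, uniformly on $D$,
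$$e_\vartheta\tilde s_3=\kappa_\eta*(e_\vartheta s\mathbf 1_{D'})+O(\eta^\alpha). \tag{3.6}$$

Assume (C3). Since $p\ge2$, the restriction of $s$ to $D'$ has an extension $s^\circ$ to $\mathbb R$ whose $\mathcal B^\alpha_\infty(L^2)$ norm is at most $C$ [5]. Hence $\int_{|u|>v}|\mathsf Fs^\circ|^2\le Cv^{-2\alpha}$. Replacing $s\mathbf 1_{D'}$ by $s^\circ$ in (3.6) costs $O(\eta^\alpha)$ on $D$. The Fourier transform of $\kappa_\eta*(e_\vartheta s^\circ)-e_\vartheta s^\circ$ is $(\chi(\eta u)-1)\nabla\mathsf Fs^\circ(u)$. Its $L^2$ norm is $O(\eta^\alpha)$, because $\vartheta\le1/(8\eta)$. So $\|\tilde s_3-s\|\le C\eta^\alpha$, and (2.5) gives the first claim.

Assume (C3′). By (3.1) and (3.6),
$$\|Q_m(\tilde s_3-s)\|\le C\sup_{F\in\mathcal D_m}\|\kappa_\eta*F-F\|_{L^2(\mathbb R)}+C\eta^\alpha\le C_l(\eta/h)^l+C\eta^\alpha.$$
The minimality of $\eta$ gives $\eta^2<4\delta/\varepsilon_0$, and (2.5) gives the second claim. □

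### 3.4. The Rate of Convergence

**Theorem 3.4.** *Assume (C1)–(C3). If $S=T_\pi(\delta)\ge1$ and $h=(b-a)/m$ is admissible, then*
$$\mathbb E\|\hat s_{\delta,m}-s\|^2\le C\Big(h^{2\alpha}+\frac1{Sh}+\frac{\delta^{2+2G}}{h^2}+\frac{\delta^{2+2H}}{h^4}\Big). \tag{3.7}$$
*Consequently, $\mathcal R_\pi\le Cr_\pi$ for every partition. If $\gamma_0<1/2$, this consequence also holds with (C3′) in place of (C3).*

*Proof.* The bound (3.7) collects (3.4), (3.5) and Lemma 3.3. Given $\delta\in(0,1]$, let
$$h^*=\max\big\{S^{-1/(2\alpha+1)},\ \varepsilon_0^{-1/2}\delta^\gamma\big\}.$$
If $h^*\le h_0/2$, choose $m$ so that $h^*\le h\le2h^*$. Then $S\ge1$, $h$ is admissible, and $\delta\le h^{1/\gamma}$. The last inequality gives $\varrho(h)\le2h^\alpha$, so the risk is at most $C(h^*)^{2\alpha}$.

The zero estimator always has risk at most $R^2(b-a)$. This covers the case $h^*>h_0/2$ and the truncation at $1$ in $r_\pi$. Taking the infimum over $\delta$ gives $\mathcal R_\pi\le Cr_\pi$.

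Under (C3′), (3.7) has the extra term $C_l(\delta/h^2)^l\le C_lh^{l(1/\gamma-2)}$. If $\gamma<1/2$, this is $O(h^{2\alpha})$ for large $l$. □

## 4. The Minimax Risk and the Critical Mesh

**Theorem 4.1.** *For the class $\mathcal X(G,H)$ and every partition $\pi$ of $[0,T]$:*

1. *If $\gamma_0\le1/2$, then $c\,r_\pi\le\mathcal R_\pi\le C\,r_\pi$.*
2. *If $\gamma_0>1/2$, then $c\,r_\pi\log^{-\alpha}(e+T)\le\mathcal R_\pi\le C\,r_\pi$.*

*If $\gamma_0<1/2$, part 1 also holds with (C3′) in place of (C3).*

For equal spacings with $\Delta\le1\le T$, the quantity $r_\pi$ is of order $T^{-2\alpha/(2\alpha+1)}+\Delta^{2\alpha\gamma}$.

**Corollary 4.2.** *Let $G,H\ge0$, let $\pi_T$ be partitions of $[0,T]$, and let $\delta_T^*$ be as in (1.4). For the class $\mathcal X(G,H)$,*
$$\limsup_{T\to\infty}T^{2\alpha/(2\alpha+1)}\mathcal R_{\pi_T}<\infty$$
*if and only if $\liminf_{T\to\infty}T_{\pi_T}(A\delta_T^*)/T>0$ for some $A<\infty$. For equal spacings, the condition is $\Delta=O(\delta_T^*)$.*

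Both results are proved in Section 4.3.

### 4.1. A Family of Lévy Densities

Let $s_0$ be $\lambda$ times the standard Cauchy density, where $\lambda\le1\wedge(K/2)$ is a small constant. Let $\Upsilon$ be a Meyer wavelet. It is a real Schwartz function with orthonormal integer translates, and $\mathsf F\Upsilon$ is supported in $\Sigma=\{2\pi/3\le|v|\le8\pi/3\}$.

For small $h$, let $\mathcal J$ be the set of integers $j$ for which $jh$ lies in the middle third of $D$. Thus $|\mathcal J|\asymp1/h$. For $\theta\in\{0,1\}^{\mathcal J}$, put
$$g_j(x)=\varepsilon h^\alpha\Upsilon(x/h-j),\qquad g_\theta=\sum_j\theta_jg_j,\qquad s_\theta=s_0+g_\theta.$$

Let $\rho_j(x)=(1+|x/h-j|)^{-4}$. We have $1+x^2\le C(1+|x/h-j|)^2$ and $s_0(x-y)\le2(1+y^2)s_0(x)$. These imply
$$\sum_j\rho_j\le Cs_0,\qquad \rho_j*s_0\le Chs_0,\qquad \int\rho_j^2/s_0\le Ch. \tag{4.1}$$
If a function $\mathfrak m$ and its first four derivatives are bounded by $B$ on $\Sigma$, integration by parts gives
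$$\big|\mathsf F^{-1}[\mathfrak m(h\,\cdot)\mathsf Fg_j]\big|\le CB\varepsilon h^\alpha\rho_j. \tag{4.2}$$

For small $\varepsilon$ we therefore have $|g_\theta|\le s_0/2$. Also $\int g_\theta=0$. The differences of $g_\theta$ of order $l=\lfloor\alpha\rfloor+1$ and step $y$ are bounded by $C\varepsilon h^\alpha\min\{1,(y/h)^l\}\le C\varepsilon y^\alpha$. So every $s_\theta$ satisfies (C2) and (C3) if $\lambda$ and $\varepsilon$ are small.

Let $d(\theta,\theta')$ be the Hamming distance. By orthonormality, the squared $L^2(\mathbb R)$ distance between $s_\theta$ and $s_{\theta'}$ is $\varepsilon^2h^{2\alpha+1}d(\theta,\theta')$. Each $g_j$ has $L^2$ norm $O(\varepsilon h^{\alpha+5/2})$ outside $D$, and $d(\theta,\theta')\le C/h$. Hence, for small $h$,
$$\|s_\theta-s_{\theta'}\|^2\ge\tfrac12\varepsilon^2h^{2\alpha+1}d(\theta,\theta'). \tag{4.3}$$

Let $\iota$ be the unit mass at $0$, and let $\Pi[f]$ be the compound Poisson law with Lévy density $f$. The Cauchy convolution formula gives $s_0^{*j}\le js_0$. So if $t\le1$, $s_0/2\le f\le3s_0/2$ and $\int f=\lambda$, then
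$$\frac t{2e}\,s_0\,dx\le\Pi[tf]\le\iota+Cs_0\,dx,\qquad s_0*\Pi[tf]\le Cs_0. \tag{4.4}$$

The *basic model* with index $\theta$ has Lévy density $s_\theta$, constant volatility $\sigma_*=K/2$, and constant drift $\beta_\theta=\int_{|x|\le1}xs_\theta(x)\,dx$. It is the sum of $\sigma_*W$ and a compound Poisson process, and $|\beta_\theta|\le K/2$. The following bound is proved in the Appendix.

**Lemma 4.3.** *There is $c_0>0$ with the following property. If $d(\theta,\theta')=1$, the Kullback–Leibler divergence between the laws of $X_t$ in the two basic models is at most*
$$Ch^{2\alpha+1}\,t\,\exp\{-c_0(t\wedge1)/h^2\}.$$

### 4.2. Hiding the Perturbation

We now modify the basic model on a time interval so that the law of its increment no longer depends on $\theta$. At the midpoint a coin is tossed, with a bias that depends on the jumps so far. The coin selects one of two smooth deterministic paths for a coefficient. The bias is chosen so that the jumps of the first half appear to have density $s_0-g_\theta$. This cancels the perturbation carried by the second half.

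**Lemma 4.4.** *Let $\varepsilon$ be small enough, and let $h^{1/\gamma_0}\le\ell\le1$. For each $\theta$ there is a model on $[0,\ell]$ with Lévy density $s_\theta$ such that the law of $X_\ell$ does not depend on $\theta$. Any concatenation of independent models of this kind and basic models, all with the same $\theta$, belongs to $\mathcal X(G,H)$.*

*Proof.* Fix $\Phi\in C_c^\infty(\frac12,1)$ with $\Phi\ge0$ and $\int\Phi=1$. Fix a small constant $c_1\le1/100$. Let $\epsilon\in\{0,1\}$ be a coin revealed at time $\ell/2$.

*The two paths.* If $\gamma_0=(1+G)/(\alpha+1)$, set
$$\beta_t=\beta_\theta+\epsilon\,c_1h^{\alpha+1}\ell^{-1}\Phi(t/\ell),\qquad \sigma_t=\sigma_*,\qquad A(u)=-ic_1h^{\alpha+1}u.$$
Otherwise, set
$$\beta_t=\beta_\theta,\qquad \sigma_t=\sigma_*+\epsilon\,a_\ell\Phi(t/\ell),\qquad A(u)=c_1h^{\alpha+2}u^2,$$
where $a_\ell>0$ solves $\ell\big(2\sigma_*a_\ell+a_\ell^2\int\Phi^2\big)=2c_1h^{\alpha+2}$.

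The Hölder norm of the added bump is at most $Cc_1h^{\alpha+1}\ell^{-1-G}$ in the first case and $Cc_1h^{\alpha+2}\ell^{-1-H}$ in the second. In each case this is at most $Cc_1$. Concatenating bumps with disjoint supports at most doubles the bound. So (C1) holds for small $c_1$, whatever the coins.

Given $\epsilon=j$, the increment of $X$ minus its compound Poisson part has a Gaussian law $\mathcal N_j$. These laws do not depend on $\theta$, and $\mathsf F\mathcal N_1=e^{-A}\mathsf F\mathcal N_0$.

*The coin.* Put $t=\ell/2$ and $\Pi^\pm=\Pi[t(s_0\pm g_\theta)]$. Since $\int g_\theta=0$,
$$\Pi^+-\Pi^-=t\,g_\theta*P,\qquad P=\int_{-1}^1\Pi[t(s_0+zg_\theta)]\,dz.$$
Define
$$\zeta=t\,\mathsf F^{-1}\big[\tfrac12\coth(A/2)\,\mathsf Fg_\theta\big]*P.$$
This function is real, because $A(-u)=\overline{A(u)}$.

For $v\in\Sigma$, the number $A(v/h)$ equals $-ic_1h^\alpha v$ or $c_1h^\alpha v^2$, and has modulus at most $1$. Since $z\coth z$ is analytic for $|z|<\pi$, the function $v\mapsto\coth(A(v/h)/2)$ and its first four derivatives are bounded by $C/(c_1h^\alpha)$ on $\Sigma$. Now (4.1), (4.2) and (4.4) give
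$$|\zeta|\le C(\varepsilon/c_1)\,t\,s_0.$$

Let $p^+$ be the density of the absolutely continuous part of $\Pi^+$. By (4.4), $|\zeta|\le p^+/2$ once $\varepsilon/c_1$ is small. If the jumps in $[0,\ell/2]$ sum to $y\ne0$, let $\epsilon=1$ with probability
$$\frac12+\frac{\zeta(y)}{p^+(y)}.$$
If $y=0$, use probability $1/2$. The toss uses an independent uniform variable, added to the filtration at time $\ell/2$. Thus $(W,J)$ remains a Lévy process for the filtration, and the coefficients are continuous and adapted.

*The law of the increment.* Put $\bar{\mathcal N}=(\mathcal N_0+\mathcal N_1)/2$. The sum of the Gaussian part and the jumps of the first half has law
$$\Pi^+*\bar{\mathcal N}+\zeta*(\mathcal N_1-\mathcal N_0).$$
By the definition of $\zeta$,
$$(1-e^{-A})\,\mathsf F\zeta=\tfrac12(1+e^{-A})\,\mathsf F(\Pi^+-\Pi^-),$$
so this law equals $\Pi^-*\bar{\mathcal N}$. The jumps of the second half are independent of that sum, and their total has law $\Pi^+$. Therefore $X_\ell$ has law
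$$\Pi^+*\Pi^-*\bar{\mathcal N}=\Pi[\ell s_0]*\bar{\mathcal N},$$
which does not depend on $\theta$. □

### 4.3. The Lower Bounds

**Proposition 4.5.** *There are $c,h_1>0$ such that $\mathcal R_\pi\ge ch^{2\alpha}$ whenever $h\le h_1$ and at least one of the following holds:*
$$\text{(a)}\quad h^{2\alpha+1}T_\pi(h^{1/\gamma_0})\le2,\qquad\qquad \text{(b)}\quad h^{2\alpha+1}\sum_k\Delta_ke^{-c_0(\Delta_k\wedge1)/h^2}\le2.$$
*Under (b), the bound already holds over the Lévy processes in the class.*

*Proof.* Under (b), use the basic models.

Under (a), put $\delta=h^{1/\gamma_0}$, which is at most $1/2$ for small $h_1$. Use the basic model on the sampling intervals of length at most $\delta$. Cut each longer interval into equal pieces with lengths in $[\delta,2\delta]$, and use Lemma 4.4 independently on each piece. The observed increments are independent, and those over the long intervals have laws that do not depend on $\theta$.

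In both cases, Lemma 4.3 bounds the divergence between the laws of the data for neighboring indices by a constant $C'$. Assouad's lemma [18, Theorem 2.12] then gives
$$\max_\theta\mathbb E_\theta\,d(\hat\theta,\theta)\ge\tfrac14e^{-C'}|\mathcal J|$$
for every estimator $\hat\theta$. Given $\hat s$, let $\hat\theta$ minimize $\|\hat s-s_\theta\|$. Then $\|s_{\hat\theta}-s_\theta\|\le2\|\hat s-s_\theta\|$, and (4.3) completes the proof. □

*Proof of Theorem 4.1.* The upper bounds are in Theorem 3.4. A lower bound under (C3) also holds under (C3′), since that class is larger. Let $c_*$ be a small constant.

For part 1, take $h^{2\alpha}=c_*r_\pi$ and $\delta=h^{1/\gamma}$. Then $\delta^{2\alpha\gamma}\le r_\pi/2$. By the definition of $r_\pi$,
$$T_\pi(\delta)^{-2\alpha/(2\alpha+1)}\ge r_\pi/2\ge h^{2\alpha}.$$
Hence $h^{2\alpha+1}T_\pi(\delta)\le1$, and (a) holds.

For part 2, take $h^{2\alpha}=c_*r_\pi\log^{-\alpha}(e+T)$ and $\delta=c_0^{-1}h^2\log(e+T)$. Then $\delta^\alpha\le r_\pi/2$, and again $h^{2\alpha+1}T_\pi(\delta)\le1$. The intervals longer than $\delta$ contribute at most $T/(e+T)\le1$ to the sum in (b). So (b) holds. □

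*Proof of Corollary 4.2.* For sufficiency, take $\delta=A\delta_T^*$ in the definition of $r_\pi$.

Conversely, suppose that the lower limit is zero for every $A$. Fix $B>0$ and let $h=BT^{-1/(2\alpha+1)}$. If $\gamma=\gamma_0$, then $h^{1/\gamma_0}=B^{1/\gamma}\delta_T^*$, so (a) holds along a sequence $T\to\infty$.

Otherwise $\gamma=1/2$. For large $T$, the left side of (b) is then at most
$$B^{2\alpha+1}\Big\{\frac{T_{\pi_T}(A\delta_T^*)}T+e^{-c_0A/B^2}\Big\}.$$
Choosing $A$ large shows that (b) holds along a sequence.

In both cases the upper limit in the corollary is at least $cB^{2\alpha}$. Since $B$ is arbitrary, it is infinite. □

**Remark 4.6.** For a fixed step $\Delta$, condition (a) holds for all $T$ once $h^{1/\gamma_0}<\Delta$. Uniformly consistent estimation over $\mathcal X(G,H)$ at a fixed step is therefore impossible, however large $G$ and $H$ are.

## 5. Examples

We assume (C2) and (C3) unless stated otherwise. "Critical mesh" is meant in the necessary and sufficient sense of Corollary 4.2.

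**Example 5.1 (Lévy processes).** Constant coefficients bounded by $K$ satisfy (C1) for all $G$ and $H$. Theorem 3.4 and Proposition 4.5(b) show that the critical mesh is $T^{-2/(2\alpha+1)}$.

Suppose now that smoothness is assumed only on $D$, as in [8]. Take $G$ large and $H$ slightly below $\alpha/2$. Theorem 3.4 then gives the continuous-time rate for any mesh $O(T^{-2/(2\alpha+1)-\varepsilon})$, with $\varepsilon>0$ fixed. The additional condition (C2) makes the result uniform in $\nu$. Boundedness of $s$ beyond $D$ is also used in the proof of Lemma 3.1 of [8].

**Example 5.2 (Coefficients independent of the jumps).** Suppose that $(\beta,\sigma,W)$ is adapted to a filtration independent of $J$, and that $(\mathcal F_t)$ is generated by this filtration and $J$. Assume only $|\beta|,|\sigma|\le K$. Lemma 2.1 holds with $Z_k=Y_k-\xi_k$ and $V_k=0$, for all $G$ and $H$. The critical mesh is again $T^{-2/(2\alpha+1)}$. Thus neither roughness of the volatility nor its dependence on $W$ changes the critical mesh in this class.

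**Example 5.3 (Diffusive volatility).** Suppose that
$$d\sigma_t=\beta_t'\,dt+\sigma_t'\,dW_t+\sigma_t''\,dW_t',$$
where $W'$ is another Brownian motion and $(W,W',J)$ is a Lévy process for the filtration. Let $\beta,\sigma,\beta',\sigma',\sigma''$ be predictable and bounded by $K$. They may all depend on the jumps.

The enlargement argument in Lemma 2.1 gives $\mathbb E[(\sigma_t-\sigma_{t_{k-1}})^2|\mathcal G_k]\le C\Delta_k$ on the $k$th interval. So that lemma holds with $Z_k=\sigma_{t_{k-1}}(W_{t_k}-W_{t_{k-1}})$ and $(G,H)=(0,\frac12)$. On the other hand, this class contains $\mathcal X(0,1)$. Both pairs give $\gamma=\min\{1/2,1/(\alpha+1)\}$.

The critical mesh is therefore $T^{-\max\{2,\alpha+1\}/(2\alpha+1)}$. For $\alpha\ge1$ and equal spacings with $\Delta\le1\le T$, the minimax risk has exact order
$$T^{-2\alpha/(2\alpha+1)}+\Delta^{2\alpha/(\alpha+1)}.$$

For $\alpha=2$ the continuous-time rate is $T^{-4/5}$, and the critical meshes are as follows.

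| Drift and volatility | Critical mesh |
|---|---|
| Bounded only | $T^{-4/5}$ |
| Bounded drift, $H$-Hölder volatility with $H\le1/3$ | $T^{-4/(5+5H)}$ |
| Bounded drift, volatility diffusive or with $H\ge1/3$ | $T^{-3/5}$ |
| Both $\frac12$-Hölder | $T^{-8/15}$ |
| Both Lipschitz, or as in Example 5.2 | $T^{-2/5}$ |

We have not determined the exact logarithmic factor in the risk when $\gamma_0>1/2$. Nor do we treat a data-driven choice of $\delta$ and $m$.

## Appendix A: Technical Proofs

*Proof of Proposition 3.2.* We represent $\bar\psi-\psi$ on $[-1/h,1/h]$ as the Fourier transform of a finite measure, and bound that measure in a weighted norm. We work with regular conditional laws, on an event of probability one where the bounds of Lemma 2.1 hold. The constants below do not depend on $\varepsilon_0\le1$.

(i) *The norms.* Fix $x_0\in D$. Put $q=\alpha+3$, $\langle x\rangle=|x|\wedge1$ and $c_h(x)=h/(h^2+x^2)$. Define
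$$w_0(x)=1+h^{-2}\langle x\rangle^2,\qquad w_1(x)=\langle x\rangle^q\big(1+c_h(x-x_0)\big).$$
Clearly $w_0(x+y)\le2w_0(x)w_0(y)$. Also,
$$1+c_h(x+y)\le2(1+c_h(x))\,w_0(y).$$
For $|y|\le1$, this follows from $h^2+x^2\le2(h^2+(x+y)^2)(1+y^2/h^2)$. For $|y|>1$, it follows from $c_h\le1/h$.

If $|x|\ge|y|$, then $\langle x+y\rangle\le2\langle x\rangle$. By symmetry in $x$ and $y$, we obtain
$$w_1(x+y)\le C\{w_1(x)w_0(y)+w_0(x)w_1(y)\}.$$
So the norms $\|m\|_\tau=\int(w_0+w_1/\tau)\,d|m|$ on the finite signed measures satisfy
$$\|m*m'\|_\tau\le C\|m\|_\tau\|m'\|_\tau,\qquad \|\iota\|_\tau=1, \tag{A.1}$$
uniformly in $\tau>0$, $h$ and $x_0$. These norms are complete. We write $\exp$ for the convolution exponential, and identify functions with the measures of which they are densities.

Put $\|m\|_*=\int(1+|x|/h)^q\,d|m|$. Since $w_1(x)\le2|x|^q/h$,
$$\|m\|_\tau\le C\|m\|_*\qquad\text{for }\tau\ge h^{q-1}. \tag{A.2}$$
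We shall use
$$\omega=\tfrac12(h\delta^G+\delta^H)\le1,\qquad \tau_1=\delta+h^{q-1},\qquad \tau_2=\omega\delta+h^{q-1}.$$
Since $\omega\tau_1\le\tau_2\le\tau_1$,
$$\omega\|m\|_{\tau_2}\le\|m\|_{\tau_1}. \tag{A.3}$$

Let $\varkappa=\kappa_{h/4}$, whose Fourier transform equals $1$ on $[-1/h,1/h]$. For $j=1,2$ we have $\|\varkappa^{(j)}(\cdot-y)\|_*\le Ch^{-j}(1+|y|/h)^q$. Taylor's formula gives
$$\|\varkappa(\cdot-z-v)-\varkappa(\cdot-z)+v\varkappa'\|_*\le C\,\frac{|v|(|z|+|v|)}{h^2}\Big(1+\frac{|z|+|v|}h\Big)^q. \tag{A.4}$$

(ii) *The jumps.* Let $b_h=\int_{h<|y|\le1}y\,\nu(dy)$, so that $|b_h|\le K/h$. Put
$$A_0=\int_{|y|\le h}\big[\varkappa(\cdot-y)-\varkappa+y\varkappa'\big]\nu(dy)+b_h\varkappa',\qquad A_1=\mathbf 1_{\{|x|>h\}}\nu-\nu(|x|>h)\,\iota.$$
Then $\mathsf F(A_0+A_1)=\psi$ on $[-1/h,1/h]$. By (A.4), $\|A_0\|_*\le Ch^{-2}$.

We have $\int w_1\,d\nu\le C$. Indeed, $s\le R$ on $D'$, the integral of $c_h$ is $\pi$, and $c_h(x-x_0)\le C$ outside $D'$. Hence $\|A_1\|_{\tau_1}\le C(h^{-2}+\tau_1^{-1})\le C/\delta$.

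The law $\mathcal L(J_t)$ equals $\mathcal L(J_t^\circ)*\exp(tA_1)$. Here $J_t^\circ$ is the compensated sum of the jumps of size at most $h$, minus $tb_h$. For $t\le\delta$,
$$\mathbb Ee^{\pm J_t^\circ/h}\le e^{2Kt/h^2}\le C,$$
so $\|\mathcal L(J_t^\circ)\|_*\le C$. By (A.1) and (A.2),
$$\|\mathcal L(J_t)\|_{\tau_1}+\|\exp(-t(A_0+A_1))\|_{\tau_1}\le C,\qquad t\le\delta. \tag{A.5}$$

(iii) *The continuous part.* For $k\in I$, let $\mu_k$ be the conditional law of $Z_k$ given $\mathcal F_{t_{k-1}}$. By conditional independence, it is also the conditional law given $\mathcal G_k$. Using (A.4) with $(z,v)=(0,Z_k)$, and then (2.1), gives
$$\|\varkappa*(\mu_k-\iota)\|_*\le C\Delta_kh^{-2}. \tag{A.6}$$

Next put
$$f_k=\mathbb E\big[\varkappa(\cdot-Z_k-V_k)-\varkappa(\cdot-Z_k)\,\big|\,\mathcal G_k\big].$$
Apply (A.4) with $(z,v)=(Z_k,V_k)$. The Cauchy–Schwarz inequality, Lemma 2.1 and $\Delta_k\le h^2$ give
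$$\|f_k\|_*\le C\Big\{\frac{\Delta_k^{1+G}}h+\frac{\Delta_k^{1/2}\big(\Delta_k^{1+G}+\Delta_k^{1/2+H}\big)}{h^2}\Big\}\le C\omega\Delta_kh^{-2}.$$

Let $\bar f_k=\mathbb E_{k-1}[f_k(\cdot-\xi_k)]$. The preceding bound is deterministic, and $\xi_k$ is independent of $\mathcal F_{t_{k-1}}$. So (A.1), (A.2) and (A.5) give
$$\|\bar f_k\|_{\tau_1}\le C\omega\Delta_kh^{-2}\,\|\mathcal L(J_{\Delta_k})\|_{\tau_1}\le C\omega\Delta_kh^{-2}. \tag{A.7}$$
On $[-1/h,1/h]$ we have $\mathsf F\bar f_k=\phi_k-e^{\Delta_k\psi}\mathsf F\mu_k$. Define
$$m_k=\varkappa*(\mu_k-\iota)+\exp(-\Delta_k(A_0+A_1))*\bar f_k.$$
Use (A.2) and (A.6) for the first term, and (A.1), (A.3), (A.5) and (A.7) for the second. For some constant $C_1$,
$$\|m_k\|_{\tau_2}\le C_1\Delta_kh^{-2},\qquad 1+\mathsf Fm_k=\phi_ke^{-\Delta_k\psi}\quad\text{on }[-1/h,1/h]. \tag{A.8}$$

(iv) *The estimating equation.* Consider the map
$$\mathcal T(\Lambda)=\frac1S\sum_{k\in I}\Big[m_k*\exp(-\Delta_k\Lambda)+\exp(-\Delta_k\Lambda)-\iota+\Delta_k\Lambda\Big]$$
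on the ball $\|\Lambda\|_{\tau_2}\le2C_1h^{-2}$. We have $\|\mathcal T(0)\|_{\tau_2}\le C_1h^{-2}$.

On this ball, $\|\Delta_k\Lambda\|_{\tau_2}\le2C_1$. Expanding the exponentials and using (A.1) shows that the $k$th bracket is Lipschitz in $\Lambda$, with constant $C\Delta_k^2h^{-2}$. So $\mathcal T$ has Lipschitz constant at most $C\varepsilon_0$, which is at most $1/2$ for small $\varepsilon_0$. Thus $\mathcal T$ maps the ball into itself and has a fixed point $\Lambda$. The fixed point satisfies
$$\sum_{k\in I}\big[(\iota+m_k)*\exp(-\Delta_k\Lambda)-\iota\big]=0.$$

Take Fourier transforms and use (A.8). For $|u|\le1/h$, the number $z=\psi(u)+\mathsf F\Lambda(u)$ solves $\bar M(u,z)=0$. Moreover, $|z|\le Ch^{-2}<1/(4\delta)$ for small $\varepsilon_0$. By uniqueness of the zero in $\mathbb B$,
$$\bar\psi-\psi=\mathsf F\Lambda\qquad\text{on }[-1/h,1/h].$$

(v) *Evaluation at $x_0$.* On the support of $\chi_1(h\,\cdot)$, both $u$ and $u+\vartheta$ lie in $[-1/h,1/h]$. The quantity to be bounded is therefore
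$$\int h^{-1}(\mathsf F^{-1}\chi_1)\Big(\frac{x_0-y}h\Big)\,e_\vartheta(y)\,\Lambda(dy).$$
Since $\mathsf F^{-1}\chi_1$ is a Schwartz function, the modulus of the integrand is at most $Cc_h(y-x_0)\le Cw_1(y)$ for $|y|\ge a/2$. For $|y|<a/2$ it is at most $Ch^{q-1}$. So the integral has modulus at most
$$C\tau_2\|\Lambda\|_{\tau_2}\le C\tau_2h^{-2}\le C\big(\varrho(h)+h^\alpha\big),$$
uniformly in $x_0\in D$. □

*Proof of Lemma 4.3.* First let $t\le1$, and write $s_{\theta'}=s_\theta\pm g_j$. Let $n_t$ be the $\mathcal N(0,\sigma_*^2t)$ density. In the basic model, $X_t$ has density $p_\theta=n_t*\Pi[ts_\theta]$. By (4.4), $p_\theta\ge ct\,n_t*s_0\ge cts_0$. Also,
$$p_{\theta'}-p_\theta=\pm t\,(n_t*g_j)*\int_0^1\Pi[t(s_\theta\pm zg_j)]\,dz.$$

On $\Sigma$, the function $v\mapsto\exp\{-\sigma_*^2tv^2/(2h^2)\}$ and its first four derivatives are bounded by $Ce^{-c_0t/h^2}$, for some $c_0>0$. By (4.1), (4.2) and (4.4),
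$$|p_{\theta'}-p_\theta|\le Ct\,h^\alpha e^{-c_0t/h^2}(\rho_j+hs_0).$$
The Kullback–Leibler divergence is at most the $\chi^2$-divergence, and
$$\int\frac{(p_{\theta'}-p_\theta)^2}{p_\theta}\le Ct\,h^{2\alpha+1}e^{-2c_0t/h^2}.$$

For $t>1$, write $X_t$ as a sum of $\lceil t\rceil$ independent increments over equal intervals, whose length lies in $[\frac12,1]$. The divergences of these increments add, and taking their sum cannot increase the divergence. □
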